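# Almost Monotone Branches and Tangency Values at Infinity: Sharp Bounds for Pseudoconvex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solution existence and compactness for a locally Lipschitz optimization problem in $\mathbb R^n$ can be read from its extended tangency variety. For regular polynomial problems, this variety has finitely many branches at infinity, and the objective is monotone along each. We determine how much of this structure survives for pseudoconvex problems satisfying the Slater condition, with no algebraic or smoothness assumption.

Call a set an $\varepsilon$-branch if the objective is monotone in the norm between points of the set whose norms differ by a factor greater than $e^\varepsilon$. The worst-case number of $\varepsilon$-branches needed to cover the variety near infinity is exactly $2n$ for $\varepsilon\ge\ln(4n+1)$. As $\varepsilon\downarrow0$, it has order $\varepsilon^{-1/2}$ for $n=2$, order $\varepsilon^{-1}\ln^{-2}(1/\varepsilon)$ for $n=3$, and order $n/\varepsilon$ for $n\ge4$. In each dimension, one smooth convex function attains the worst case for all $\varepsilon>0$.

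These problems have at most $2n$ tangency values at infinity, and this bound is attained. If the objective is instead a continuous selection of $k$ pseudoconvex functions, the largest number of tangency values has order $k^n$ for fixed $n\ge2$.

**Keywords** Tangency variety · Limiting subdifferential · Pseudoconvexity · Solution existence · Spherical codes

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52 · 52C17

## 1 Introduction

Whether a minimization problem on an unbounded set has a solution depends on the behavior of its objective at infinity. This behavior is recorded by the *tangency variety*, which consists of the stationary points of the problem restricted to spheres centered at the origin.

For polynomial problems satisfying the linear independence constraint qualification, Phạm [14] showed that, outside a large ball, the variety splits into finitely many branches, on each of which the objective is a monotone function of the norm. The finite limits along these branches, called *tangency values at infinity*, thus form a finite set. This finiteness is also used in numerical polynomial optimization [7]. The decomposition was extended to nonsmooth semi-algebraic problems in [11], and continuous selections of polynomials were studied in [6]. Generalized convex problems have mostly been treated by a different method, based on asymptotic functions; see, e.g., [8, 10].

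Hung, Chuong and Anh [9] developed the tangency approach for the problem

$$\inf\{f(x)\mid x\in\Omega,\ h_i(x)\le0,\ i=1,\dots,m\},\tag{P}$$

where $\Omega\subset\mathbb R^n$ is closed, the functions $f,h_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and the feasible set $S$ is unbounded. We keep these assumptions throughout. They characterized finiteness of the optimal value, coercivity, and non-emptiness and compactness of the solution set by means of an extended tangency variety. At this level of generality the finite structure is lost: in [9, Example 3.1], the tangency values fill an interval.

This leads to the following questions:

- Can a convexity assumption replace semi-algebraicity in restoring finitely many branches?
- How close to monotone can these branches be, and how many are needed?
- How many tangency values at infinity can occur?

We answer them for pseudoconvex problems satisfying the Slater condition. Let $M_n(\varepsilon)$ be the greatest length of a sequence of unit vectors in $\mathbb R^n$ such that

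$$\langle u_i,u_j\rangle<e^{-\varepsilon|i-j|}\quad\text{for all }i\ne j.\tag{1.1}$$

Near infinity, the extended tangency variety of such a problem is a union of at most $M_n(\varepsilon)$ sets, not necessarily connected, on which $f$ is monotone up to a factor $e^\varepsilon$ in the norm (Theorem 3.1). We construct a smooth convex function for which this number cannot be reduced for any $\varepsilon>0$ (Theorem 4.1), and we find the order of $M_n(\varepsilon)$ in every dimension (Theorem 4.2). In particular, the exactly monotone decomposition of [11, 14] does not extend even to convex problems when $n\ge2$.

The decomposition gives the sharp bound $2n$ on the number of tangency values. It also extends to continuous selections of $k$ pseudoconvex functions, for which the sharp order is $k^n$ when $n\ge2$ is fixed (Theorem 3.2). Finiteness can fail if one piece or one constraint is concave, or if the Slater condition is dropped (Example 3.1).

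Several ingredients have classical origins. Counting critical points at separated distances through the angles between them is an idea of Gromov [5], and the number $2n$ is Rankin's bound for vectors with pairwise nonpositive inner products [15]. For small $\varepsilon$, condition (1.1) leads to the inequality $\|p_i-p_j\|^2\ge|i-j|$. Besicovitch and Schoenberg [1] showed that no plane arc satisfies its continuous analogue. Related inequalities govern critical values of distance functions and smooth functions; see [4, 16, 18] and, for recent work on critical value sets, [20]. We prove the quantitative planar estimate that we need (Lemma 4.1), without claiming priority for that estimate in isolation. To our knowledge, the decomposition and the sharp counts above are new.

Section 2 contains the definitions and a combinatorial decomposition. Section 3 applies it to (P) and counts tangency values. Section 4 determines the optimal number of branches, and Section 5 concludes.

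## 2 Preliminaries and Almost Monotone Branches

This section fixes the terminology and isolates the geometric property that produces branches.

We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, $\partial$ for the limiting subdifferential, and $N(x;\Omega)$ for the limiting normal cone [13]. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

**Definition 2.1** (See [9]). The *extended tangency variety* $\Lambda^\infty(P)$ consists of all $x\in S$ for which there is a nonzero $(\mu,\lambda)\in\mathbb R^{m+1}_+\times\mathbb R$ with

$$0\in\mu_0\partial f(x)+\sum_{i=1}^m\mu_i\partial h_i(x)+\lambda x+N(x;\Omega),\qquad \mu_ih_i(x)=0,\quad i=1,\dots,m.$$

We put $\Lambda_r^\infty(P):=\Lambda^\infty(P)\setminus\mathbb B_r$. The set $T^\infty(P)$ of *tangency values at infinity* consists of the finite limits of $f(x_l)$ along sequences $x_l\in\Lambda^\infty(P)$ with $\|x_l\|\to\infty$.

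By the Fritz John rule, every minimizer of $f$ on a set $\{x\in S\mid\|x\|=t\}$ belongs to $\Lambda^\infty(P)$; see the proof of [9, Proposition 2.1]. In particular, $\Lambda^\infty(P)$ is unbounded.

**Definition 2.2** Let $\varepsilon\ge0$. A set $A\subset S$ is an *ascending $\varepsilon$-branch* if

$$\big[x,y\in A,\ \|x\|>e^\varepsilon\|y\|\big]\Rightarrow f(x)\ge f(y).$$

It is a *descending $\varepsilon$-branch* if the same premise implies $f(x)\le f(y)$. We denote by $\operatorname{br}_\varepsilon(P)$ the least integer $q$ such that, for some $r>0$, the set $\Lambda_r^\infty(P)$ is a union of $q$ $\varepsilon$-branches of either kind. If there is no such integer, then $\operatorname{br}_\varepsilon(P):=\infty$.

The branches in [11, 14] are $0$-branches. On an unbounded ascending $\varepsilon$-branch $A$, the lower limit of $f$ at infinity is at least $f(y)$ for every $y\in A$, so $f$ tends to $\sup_Af$. On an unbounded descending one, $f$ tends to $\inf_Af$. Hence, whenever $\operatorname{br}_\varepsilon(P)$ is finite,

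$$\operatorname{card}T^\infty(P)\le\operatorname{br}_\varepsilon(P).\tag{2.1}$$

A finite sequence of unit vectors satisfying (1.1) will be called an *$\varepsilon$-code*.

**Proposition 2.1** *For every $\varepsilon>0$,*

$$2n\le M_n(\varepsilon)<2n\Big(1+\frac2{e^\varepsilon-1}\Big).$$

*In particular, $M_n(\varepsilon)=2n$ for $\varepsilon\ge\ln(4n+1)$.*

*Proof* The coordinate vectors and their negatives form an $\varepsilon$-code. For the upper bound we use the standard trace estimate for the rank. Let $G$ be the Gram matrix of an $\varepsilon$-code of length $N$, and put

$$\beta:=1+2\sum_{l\ge1}e^{-\varepsilon l}=1+\frac2{e^\varepsilon-1}.$$

The positive entries of $G$ have sum less than $N\beta$. The sum of all entries is $\|\sum_iu_i\|^2\ge0$, so $\sum_{i,j}|G_{ij}|<2N\beta$. Since $\operatorname{rank}G\le n$ and $|G_{ij}|\le1$,

$$N^2=(\operatorname{tr}G)^2\le n\sum_{i,j}G_{ij}^2<2nN\beta.$$

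Finally, $2n\beta\le2n+1$ when $e^\varepsilon\ge4n+1$. □

**Proposition 2.2** *Let $A\subset S\setminus\{0\}$. Suppose that for every $x\in A$ there is $\sigma(x)\in\{-1,1\}$ such that*

$$\sigma(x)\langle x,y-x\rangle\ge0\quad\text{for all }y\in A\text{ with }f(y)<f(x).\tag{2.2}$$

*Then there is $r>0$ such that, for every $\varepsilon>0$, the set $A\setminus\mathbb B_r$ is a union of at most $M_n(\varepsilon)$ $\varepsilon$-branches.*

*Proof* Put

$$A^-:=\{x\in A\mid f(x)\le f(y)\text{ for all }y\in A\text{ with }\|y\|<\|x\|\},\qquad A^+:=A\setminus A^-.$$

The set $A^-$ is a descending $0$-branch. For each $x\in A^+$ there is $y_x\in A$ with $\|y_x\|<\|x\|$ and $f(y_x)<f(x)$. As $\langle x,y_x-x\rangle<0$, we must have $\sigma(x)=-1$. Thus

$$\langle x,y\rangle\le\|x\|^2\quad\text{whenever }x\in A^+,\ y\in A,\ f(y)<f(x).\tag{2.3}$$

Define a strict partial order on $A^+$ by

$$x\prec y\iff f(x)<f(y)\ \text{ and }\ \|x\|>e^\varepsilon\|y\|.$$

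Its antichains are ascending $\varepsilon$-branches. Given a chain $x_1\prec\dots\prec x_N$, put $u_i:=x_i/\|x_i\|$. For $i<j$, (2.3) gives

$$\langle u_i,u_j\rangle\le\frac{\|x_j\|}{\|x_i\|}<e^{-\varepsilon(j-i)}.$$

So $(u_i)$ is an $\varepsilon$-code and $N\le M_n(\varepsilon)$.

Let $H$ be the greatest length of a chain. As in Mirsky's theorem [12], grouping the points by the length of the longest chain ending at them partitions $A^+$ into $H$ antichains. If $A^-$ is bounded, we finish by choosing $r$ with $A^-\subset\mathbb B_r$.

Otherwise, choose $y_l\in A^-$ with $\|y_l\|\to\infty$ and $y_l/\|y_l\|\to u_0$. For each $x\in A^+$ and all large $l$, we have $f(y_l)\le f(y_x)<f(x)$. Applying (2.3) to $y_l$ and dividing by $\|y_l\|$, we obtain $\langle x,u_0\rangle\le0$ in the limit. Hence $u_0$ can be placed in front of the code of any chain, and $H\le M_n(\varepsilon)-1$. The $H$ antichains together with $A^-$ cover $A$, so any $r>0$ works. □

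## 3 Finite Decomposition and the Number of Tangency Values

We now apply Proposition 2.2 to (P), and then examine the sharpness of the resulting bound on $T^\infty(P)$.

A locally Lipschitz function $g:\mathbb R^n\to\mathbb R$ is *pseudoconvex* if

$$\big[g(y)<g(x),\ \xi\in\partial g(x)\big]\Rightarrow\langle\xi,y-x\rangle<0.$$

Every convex function is pseudoconvex. We use the following assumption.

**(A$_k$)** The set $\Omega$ is convex, the functions $h_i$ are pseudoconvex, and some $\hat x\in\Omega$ satisfies $h_i(\hat x)<0$ for all $i$. Moreover, there are pseudoconvex functions $f_1,\dots,f_k$ with $f(x)\in\{f_1(x),\dots,f_k(x)\}$ for every $x\in\mathbb R^n$.

Thus (A$_1$) describes pseudoconvex problems with a Slater point. For larger $k$, the objective may be any expression formed from $f_1,\dots,f_k$ by maxima and minima, and it may have many local minimizers. Put

$$Q(n,k):=\sum_{j=1}^n\binom kj,$$

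so that $Q(n,1)=1$ and $Q(n,k)\le(ek/n)^n$ for $k\ge n$.

**Theorem 3.1** *Let (P) satisfy (A$_k$). Then the following assertions hold.*

(i) *There is $r>0$ such that, for every $\varepsilon>0$, the set $\Lambda_r^\infty(P)$ is a union of at most $Q(n,k)M_n(\varepsilon)$ $\varepsilon$-branches.*

(ii) *The set $T^\infty(P)$ has at most $2nQ(n,k)$ elements.*

*Proof* Assertion (ii) follows from (i), (2.1) and Proposition 2.1. We prove (i) in three steps.

*Step 1: subgradients of the data.* We claim that

$$\partial f(x)\subset\operatorname{conv}\bigcup\{\partial f_j(x)\mid f_j(x)=f(x)\}.\tag{3.1}$$

The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set [3]. Hence, outside a null set, $f$ and all $f_j$ are differentiable, and $\nabla f(y)=\nabla f_j(y)$ whenever $f(y)=f_j(y)$.

By [2, Theorem 2.5.1], the Clarke subdifferential, which contains $\partial f(x)$, is the convex hull of the limits of $\nabla f(y_l)$ as $y_l\to x$ outside that null set. Along a subsequence, $f(y_l)=f_j(y_l)$ for a fixed $j$. Then $f_j(x)=f(x)$ and the limit belongs to $\partial f_j(x)$. This proves (3.1).

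Next, if $h_i(x)=0$ and $\eta\in\partial h_i(x)$, then

$$\langle\eta,y-x\rangle\le0\quad\text{for all }y\in S.\tag{3.2}$$

By pseudoconvexity, this inequality holds on the closure of $\{h_i<0\}$. A point $y\in S$ outside that closure would be a local minimizer of $h_i$ with $h_i(y)=0$. Then $0\in\partial h_i(y)$, which contradicts pseudoconvexity because $h_i(\hat x)<0$.

*Step 2: a partition of the variety.* Let $x\in\Lambda^\infty(P)\setminus\{0\}$, and write the inclusion of Definition 2.1 as

$$0=\mu_0\xi+\sum_{i=1}^m\mu_i\eta_i+\lambda x+\nu,\tag{3.3}$$

where $\xi\in\partial f(x)$, $\eta_i\in\partial h_i(x)$ and $\nu\in N(x;\Omega)$.

Apply (3.1) and Carathéodory's theorem in the $(n-1)$-dimensional space $\mathbb R^n/\mathbb Rx$. We obtain $\xi=\xi'+\tau x$, where

$$\xi'\in\operatorname{conv}\bigcup_{j\in J_x}\partial f_j(x)$$

for a set $J_x\subset\{j\mid f_j(x)=f(x)\}$ with between $1$ and $n$ elements. Replace $\xi$ by $\xi'$ and $\lambda$ by $\lambda+\mu_0\tau$ in (3.3). The vector $(\mu,\lambda)$ remains nonzero, since $\lambda$ changes only if $\mu_0>0$.

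Fix these choices for each $x$. The sets $A_J:=\{x\mid J_x=J\}$ partition $\Lambda^\infty(P)\setminus\{0\}$ into at most $Q(n,k)$ parts.

*Step 3: each $A_J$ satisfies (2.2).* Let $x,y\in A_J$ with $f(y)<f(x)$. Then $f_j(y)<f_j(x)$ for all $j\in J$, so $\langle\xi',y-x\rangle<0$. By (3.2), (3.3) and the convexity of $\Omega$,

$$\lambda\langle x,y-x\rangle\ge-\mu_0\langle\xi',y-x\rangle\ge0.$$

Suppose that $\lambda=0$. Then $\mu_0=0$, and so $\mu_i>0$ for some $i\ge1$. Taking the inner product of (3.3) with $\hat x-x$ gives

$$0=\sum_{i=1}^m\mu_i\langle\eta_i,\hat x-x\rangle+\langle\nu,\hat x-x\rangle<0,$$

a contradiction. Hence (2.2) holds with $\sigma(x):=\operatorname{sign}\lambda$. If no such $y$ exists, either sign works. Applying Proposition 2.2 to every $A_J$ and taking the largest radius proves (i). □

Under (A$_k$), the criteria of [9] can therefore be checked along one arbitrarily chosen sequence from each branch. Take $\varepsilon=\ln(4n+1)$ and increase $r$ to remove the bounded branches. Then

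$$\Lambda_r^\infty(P)=A_1\cup\dots\cup A_q,\qquad 1\le q\le2nQ(n,k),$$

where each $A_j$ is an unbounded $\varepsilon$-branch.

**Corollary 3.1** *Assume (A$_k$). For each $j$, choose any sequence $x_l^j\in A_j$ with $\|x_l^j\|\to\infty$. Then the limits $\ell_j:=\lim_lf(x_l^j)$ exist in $[-\infty,+\infty]$. With $\ell:=\min_j\ell_j$, the following assertions hold.*

(i) *$T^\infty(P)=\{\ell_1,\dots,\ell_q\}\cap\mathbb R$.*

(ii) *The optimal value is finite if and only if $\ell>-\infty$, and $f$ is coercive on $S$ if and only if $\ell=+\infty$.*

(iii) *An optimal solution exists if and only if $f(\bar x)\le\ell$ for some $\bar x\in S$.*

(iv) *For $t\in\mathbb R$, the set $\{x\in S\mid f(x)\le t\}$ is compact if and only if $f(x_l^j)>t$ for all $j$ and all large $l$.*

*Proof* The existence of the limits and (i) follow from the observation preceding (2.1). Minimizers on spheres belong to $\Lambda^\infty(P)$, so $\ell$ is the lower limit of $f$ at infinity on $S$. This gives (ii) and the necessity in (iii). Conversely, if $f(\bar x)\le\ell$ and $\bar x$ is not optimal, then $\inf_Sf<\ell$. Minimizing sequences are then bounded, and a solution exists.

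Necessity in (iv) is clear. If the sublevel set is unbounded, minimizing on spheres shows that it contains an unbounded subset of some $A_j$. By Definition 2.2, $f\le t$ on $A_j$ outside a bounded set. Hence $f(x_l^j)\le t$ for all large $l$. □

The next theorem gives lower bounds for Theorem 3.1(ii). In its second part, the use of a sawtooth function to raise the dimension is borrowed from a construction for piecewise affine functions in [19].

**Theorem 3.2** *Let $\Omega=\mathbb R^n$ and $m=0$.*

(i) *For every $n\ge1$, there is a pseudoconvex objective with exactly $2n$ tangency values at infinity.*

(ii) *For $n\ge2$ and $k\ge2n$, there is a continuous selection of $k$ convex functions with at least $\lfloor k/(2n)\rfloor^n$ tangency values at infinity.*

*Proof* (i) Choose distinct positive numbers $t_1,\dots,t_{2n}$ and put

$$f(x):=\max_{1\le i\le n}\max\{t_i\tanh x_i,\ -t_{n+i}\tanh x_i\}.$$

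Each piece is pseudoconvex. If $f(y)<f(x)$, then every piece active at $x$ is smaller at $y$ than at $x$, so $f$ is pseudoconvex by (3.1). On each open coordinate half-axis exactly one piece is active, and its gradient is parallel to that axis. The half-axes thus lie in $\Lambda^\infty(P)$, and the limits of $f$ along them are $t_1,\dots,t_{2n}$. Theorem 3.1 excludes further values.

(ii) Put $q:=\lfloor k/(2n)\rfloor$. Let $\gamma(t):=(t-q)^2$, and let $\tilde\gamma$ be its piecewise affine interpolant at the integers. Both functions are convex. For $a=0,\dots,q-1$, put $c_a:=\gamma(a+\frac12)$ and

$$\psi(t):=\max\{\gamma(t),\min\{c_a,\tilde\gamma(t)\}\},\qquad t\in[a,a+1].$$

Then $\psi=\gamma$ at the integers of $[0,q]$, and $\psi=\max\{\gamma,c_a\}$ near $a+\frac12$.

Set $\psi(t):=q^2(t-q)$ on $[q,q+1]$. Extend $\psi$ with period $q+1$ to $[0,q(q+1)]$, and then to $\mathbb R$ by its first and last pieces. The result is a continuous selection of at most $4q$ convex functions: $q$ constants, $2q$ translates of $\gamma$ and $\tilde\gamma$, and $q$ affine functions.

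Choose $\delta_1,\dots,\delta_{n-1}\in(0,1)$ such that $1,\delta_1,\dots,\delta_{n-1}$ are linearly independent over $\mathbb Q$. At each of the $q^2$ points

$$\tau=a+\tfrac12+b(q+1),\qquad a,b\in\{0,\dots,q-1\},$$

the left derivative of $\psi$ is at most $-1$ and the right derivative is $0$. So $\tau$ is a local minimizer of $\psi(t)+\delta_1t$.

For $K>0$, let $\chi$ be a continuous piecewise affine function with at most $2q$ pieces such that $\chi(t)=K(2j-t)$ on $[2j-1,2j]$ for $j=1,\dots,q$. Define

$$f(x):=\max\Big\{\psi(x_1)+\sum_{i=1}^{n-1}\delta_ix_i,\ \chi(x_2),\dots,\chi(x_{n-1})\Big\}.$$

This is a locally Lipschitz selection of at most $4q+2q(n-2)\le k$ convex functions.

Given $\tau$ as above and $j_2,\dots,j_{n-1}\in\{1,\dots,q\}$, put

$$v:=\frac{c_a+\delta_1\tau+2\sum_{i=2}^{n-1}\delta_ij_i}{1+K^{-1}\sum_{i=2}^{n-1}\delta_i}.$$

These $q^n$ numbers are distinct by the choice of the $\delta_i$. Take $K$ larger than all the numerators, so that $0<v<K$.

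Let $x_1=\tau$, let $x_i=2j_i-v/K$ for $2\le i\le n-1$, and let $x_n$ be arbitrary. All terms of the maximum equal $v$ at $x$. A nearby point $y$ with $f(y)<v$ would satisfy $y_i>x_i$ for $2\le i\le n-1$. The first term would then be at least $v$ at $y$, which is impossible. Thus $x$ is a local minimizer, so $0\in\partial f(x)$ and $x\in\Lambda^\infty(P)$. Letting $x_n\to\infty$ gives $v\in T^\infty(P)$. □

The following example shows how finiteness fails just outside (A$_k$).

**Example 3.1** Let $\Omega=\mathbb R^2$.

(a) *One concave constraint.* Take the convex objective $f(x)=\sin x_1+x_1^2-x_2$ and the constraint function $h_1(x)=x_2-x_1^2$. The Slater condition holds. At $x=(t,t^2)$ with $t>0$, we have $\nabla f(x)+\mu_1\nabla h_1(x)+\lambda x=0$ for

$$\lambda=-\frac{\cos t}{t+2t^3},\qquad\mu_1=1+\frac{t\cos t}{1+2t^2}>0.$$

Since $f(t,t^2)=\sin t$, it follows that $[-1,1]\subset T^\infty(P)$.

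(b) *One concave piece.* Take $m=0$ and $f(x)=\sin x_1+|x_1^2-x_2|$, which is the maximum of a convex and a concave function. With $\lambda$ as in (a), the number $\theta:=\lambda t^2$ lies in $[-1,1]$, and

$$-\lambda(t,t^2)=(\cos t+2\theta t,-\theta)\in\partial f(t,t^2).$$

Again $[-1,1]\subset T^\infty(P)$.

(c) *No Slater point.* For $f(x)=x_1$ and $h_1\equiv0$, we have $\Lambda^\infty(P)=\mathbb R^2$ and $T^\infty(P)=\mathbb R$.

By (2.1), $\operatorname{br}_\varepsilon(P)=\infty$ for every $\varepsilon$ in all three cases.

## 4 The Optimal Number of Branches

This section shows that Theorem 3.1(i) is exact for $k=1$, and then determines the order of the bound.

**Theorem 4.1** *For every $n\ge1$, there is a coercive convex function $f\in C^\infty(\mathbb R^n)$ whose unconstrained minimization problem satisfies*

$$\operatorname{br}_\varepsilon(P)=M_n(\varepsilon)\quad\text{for all }\varepsilon>0.$$

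*Hence $M_n(\varepsilon)$ is the maximum of $\operatorname{br}_\varepsilon(P)$ over all problems in $\mathbb R^n$ satisfying (A$_1$).*

*Proof* *Step 1: the tangency points.* Let $(\varepsilon_l)_{l\ge1}$ be a sequence of positive rationals in which each positive rational occurs infinitely often. For each $l$, choose an $\varepsilon_l$-code $(u_j^l)$ of length $M_n(\varepsilon_l)$ and form the block

$$Z_l:=\{R_le^{-\varepsilon_lj}u_j^l\mid j=1,\dots,M_n(\varepsilon_l)\}.$$

Here $R_l$ is so large that every norm in $Z_l$ exceeds both $e^l$ and $e^l$ times every norm in the earlier blocks.

List the points as $z_1,z_2,\dots$, block by block and by increasing $j$ within each block. Then $\|z_q\|\to\infty$ and

$$\langle z_p,z_q\rangle<\|z_q\|^2\quad\text{for all }p<q.\tag{4.1}$$

Within a block, this is (1.1). Between blocks, it follows from $\|z_p\|<\|z_q\|$.

*Step 2: the function.* Mollify $|\cdot|$ to obtain a smooth convex function $\theta$ with $\theta(t)=|t|$ for $|t|\ge1$, and put

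$$a\vee b:=\tfrac12\big(a+b+\theta(a-b)\big).$$

This function of $(a,b)$ is smooth, convex and nondecreasing in each variable. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1$.

Starting from $g_0(x):=\|x\|^2$, define $g_q:=g_{q-1}\vee a_q$, where

$$a_q(x):=v_q+s_q\big(\langle z_q,x\rangle-\|z_q\|^2\big),\qquad v_q:=2+\max_{p\le q}g_{q-1}(z_p).$$

By (4.1), we can choose $s_q>0$ so large that $a_q\le-2$ on the compact set

$$C_q:=\{z_1,\dots,z_{q-1}\}\cup\mathbb B_{\|z_q\|/2}.$$

Each $g_q$ is smooth and convex, and $g_q\ge g_0\ge0$. Moreover, $g_q=g_{q-1}$ near $C_q$ and $g_q=a_q$ near $z_q$.

The sequence $(g_q)$ is eventually constant on every ball. Its limit $f$ is therefore smooth, convex and coercive, and $f=a_q$ near $z_q$. Hence $\nabla f(z_q)=s_qz_q$, so $z_q\in\Lambda^\infty(P)$. Also,

$$f(z_1)<f(z_2)<\cdots.\tag{4.2}$$

*Step 3: counting branches.* Fix $\varepsilon>0$, and suppose that $\Lambda_r^\infty(P)$ is a union of finitely many $\varepsilon$-branches. Since the inequalities (1.1) are strict, there is a rational $\varepsilon'>\varepsilon$ with $M_n(\varepsilon')=M_n(\varepsilon)$.

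Infinitely many blocks satisfy $\varepsilon_l=\varepsilon'$, $l>\varepsilon$ and $Z_l\cap\mathbb B_r=\emptyset$. By (4.2) and the choice of $R_l$, a descending $\varepsilon$-branch meets at most one of them. So one of these blocks is covered by the ascending branches alone.

Of any two points in that block, the earlier has the smaller value of $f$, while its norm is larger by a factor of at least $e^{\varepsilon'}$. The two points cannot belong to the same ascending $\varepsilon$-branch. Thus at least $M_n(\varepsilon)$ branches are needed. Theorem 3.1 gives the reverse inequality. □

To estimate $M_3(\varepsilon)$ we need a planar packing inequality. A direct area comparison gives only $L\ge c\sqrt N$ in the next lemma. The logarithm comes from applying the Sobolev inequality at every dyadic scale.

**Lemma 4.1** *There is an absolute constant $c>0$ with the following property. If $N\ge2$ points $p_1,\dots,p_N$ lie in a planar disc of radius $L$ and satisfy $\|p_i-p_j\|^2\ge|i-j|$ for all $i,j$, then*

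$$L\ge c\sqrt N\ln N.$$

*Proof* Define two locally Lipschitz functions on $\mathbb R^2$ by

$$\rho(y):=\min_i\|y-p_i\|,\qquad g(y):=\min_i\big(i+2\|y-p_i\|^2\big).$$

Fix $y$, let $i$ attain the minimum in $g(y)$, and let $j$ attain the minimum in $\rho(y)$. With $s:=\|y-p_i\|$ and $\rho=\rho(y)$,

$$2(s^2-\rho^2)\le j-i\le(s+\rho)^2.$$

Hence $s\le3\rho$. Where $g$ is differentiable, its gradient is $4(y-p_i)$, so $\|\nabla g\|\le12\rho$ almost everywhere. Furthermore,

$$j+2\rho^2\ge g(y)\ge j-(s+\rho)^2+2s^2\ge j-2\rho^2.\tag{4.3}$$

For $t\in\{1,\dots,N\}$ and integers $l\ge0$, put

$$\phi_t:=\max\{\rho^2,|g-t|\},\qquad W_l(t):=\{\phi_t\le4^l\},\qquad\alpha_l:=4^{-l}\min_t\operatorname{area}W_l(t).$$

Then $\|\nabla\phi_t\|\le12\rho$ almost everywhere. The points $p_i$ are at mutual distance at least $1$, so (4.3) shows that $W_0(t)$ contains the open disc of radius $\frac12$ about $p_t$. Thus $\alpha_0\ge\pi/4$ and $\alpha_1\ge\pi/16$.

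The planar Sobolev inequality $\|w\|_{L^2}\le\|\nabla w\|_{L^1}$ holds for compactly supported Lipschitz functions [3]. Apply it to

$$w:=\min\Big\{1,\frac{\max\{4^{l+1}-\phi_t,0\}}{3\cdot4^l}\Big\},$$

which equals $1$ on $W_l(t)$ and vanishes outside $W_{l+1}(t)$. This gives

$$2^l\sqrt{\alpha_l}\le4^{1-l}\int_{W_{l+1}(t)}\rho\,dy.\tag{4.4}$$

Now let $J\ge2$ satisfy $4^J\le N$, and choose $t_0$ attaining the minimum in $\alpha_J$. At least $4^J/2$ indices $t\in\{1,\dots,N\}$ satisfy $|t-t_0|\le4^J/2$. For these indices and $l\le J-2$,

$$W_{l+1}(t)\subset W_J(t_0)\cap\{\rho\le2^{l+1}\}.$$

A given point lies in $W_{l+1}(t)$ for at most $2\cdot4^{l+1}+1\le9\cdot4^l$ indices $t$. Summing (4.4) over the selected indices and dividing by $2^l$, we get

$$\frac{4^J}2\sqrt{\alpha_l}\le36\int_{W_J(t_0)}2^{-l}\rho\,\mathbf 1_{\{\rho\le2^{l+1}\}}\,dy.$$

At each point, the sum of the integrands over $l$ is at most $4$, because their nonzero values form a geometric progression with ratio $\frac12$ and first term at most $2$. Therefore

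$$\sum_{l=0}^{J-2}\sqrt{\alpha_l}\le288\,\alpha_J.\tag{4.5}$$

Put $\kappa:=1/2592$. We claim that $\alpha_J\ge\kappa^2(J+1)^2$ whenever $4^J\le N$. This holds for $J=0,1$. For $J\ge2$, induction and (4.5) give

$$\alpha_J\ge\frac\kappa{288}\cdot\frac{J(J-1)}2\ge\frac\kappa{288}\cdot\frac{(J+1)^2}9=\kappa^2(J+1)^2.$$

Finally, take $J:=\lfloor\log_4N\rfloor$. Since $2L\ge\|p_N-p_1\|\ge\sqrt{N-1}$, we have $2^J\le\sqrt N\le3L$. Each $W_J(t)$ thus lies in a disc of radius $4L$, and

$$16\pi L^2\ge4^J\alpha_J\ge\frac{\kappa^2}4N(\log_4N)^2.$$

This proves the lemma. □

Clearly $M_1(\varepsilon)=2$. The remaining dimensions fall into three regimes.

**Theorem 4.2** *For $0<\varepsilon\le\frac12$,*

$$M_n(\varepsilon)\asymp\begin{cases}\varepsilon^{-1/2}&\text{if }n=2,\\[3pt]\dfrac1{\varepsilon\ln^2(1/\varepsilon)}&\text{if }n=3,\\[8pt]n/\varepsilon&\text{if }n\ge4,\end{cases}$$

*with constants independent of $n$ and $\varepsilon$.*

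*Proof* By Proposition 2.1, it suffices to consider $\varepsilon$ below a small absolute constant.

*Upper bounds.* For $n\ge4$, the bound is contained in Proposition 2.1. In any dimension, an $\varepsilon$-code $u_1,\dots,u_N$ satisfies

$$\|u_i-u_j\|^2\ge2\big(1-e^{-\varepsilon|i-j|}\big)\ge\min\{\varepsilon|i-j|,1\}.\tag{4.6}$$

For $n=2$, its points are $\sqrt\varepsilon$-separated on the unit circle, so $N\le2\pi/\sqrt\varepsilon$.

For $n=3$, write a unit vector as $u=(u',u'')\in\mathbb R^2\times\mathbb R$ and define

$$\Pi(u):=\frac{2u'}{1+|u''|}\pm(3,0),$$

with the plus sign exactly when $u''\ge0$. On each hemisphere, $\Pi$ is a translate of twice the stereographic projection, so it does not decrease distances. The images of the two hemispheres lie in discs at distance $2$ from each other. Thus $\Pi$ maps the sphere into $\mathbb B_5$, and $\|\Pi(u)-\Pi(v)\|\ge\|u-v\|$ for all unit vectors $u,v$.

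Put $N':=\min\{N,\lfloor1/\varepsilon\rfloor\}$; we may assume $N'\ge2$. By (4.6), Lemma 4.1 applies to the points $\Pi(u_i)/\sqrt\varepsilon$, $i\le N'$, and gives

$$N'\ln^2N'\le\frac{25}{c^2\varepsilon}.$$

Either $N'\le\varepsilon^{-1/2}$ or $\ln N'\ge\frac12\ln(1/\varepsilon)$. In both cases, $N'\le C/(\varepsilon\ln^2(1/\varepsilon))$ for an absolute constant $C$. For small $\varepsilon$, this is less than $\lfloor1/\varepsilon\rfloor$. Hence $N=N'$, as required.

*Lower bounds.* We use a finite Cantor-type arrangement of the kind that goes back to Whitney [17]. Let $d\in\{1,2,3\}$ and define

$$s_0:=0,\qquad s_{l+1}:=2s_l+2^{d(l+1)/2}.$$

Then $s_J=2^J\sum_{l=1}^J2^{(d/2-1)l}$, so

$$s_J\le3\cdot2^J\ \ (d=1),\qquad s_J=J2^J\ \ (d=2),\qquad s_J\le4\cdot2^{3J/2}\ \ (d=3).\tag{4.7}$$

Fix $J\ge1$ and a bijection $\omega:\{0,\dots,2^d-1\}\to\{0,1\}^d$. For $0\le i<2^{dJ}$, write $i=\sum_{l<J}i_l2^{dl}$ in base $2^d$ and put

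$$p_i:=\sum_{l=0}^{J-1}(s_{l+1}-s_l)\,\omega(i_l)\in[0,s_J]^d.$$

Let $i\ne j$, and let $l$ be the highest position in which their digits differ. Then $|i-j|<2^{d(l+1)}$, while some coordinate of $p_i-p_j$ has absolute value at least $(s_{l+1}-s_l)-s_l=2^{d(l+1)/2}$. Hence $\|p_i-p_j\|^2\ge|i-j|$.

Translate the center of the cube to the origin, so that $\|p_i\|\le s_J$. The unit vectors

$$u_i:=\Big(p_i/s_J,\ \sqrt{1-\|p_i\|^2/s_J^2}\Big)\in\mathbb R^{d+1}$$

satisfy

$$\langle u_i,u_j\rangle=1-\tfrac12\|u_i-u_j\|^2\le1-\frac{|i-j|}{2s_J^2}.$$

Since $1-t<e^{-t}$ for $t>0$, they form an $\varepsilon$-code whenever $2\varepsilon s_J^2\le1$.

Choose the largest such $J$. Then $M_{d+1}(\varepsilon)\ge2^{dJ}$ and $2\varepsilon s_{J+1}^2>1$. By (4.7), with the corresponding $J$ in each case,

$$M_2(\varepsilon)>\frac1{\sqrt{72\varepsilon}},\qquad M_3(\varepsilon)>\frac1{8\varepsilon(J+1)^2},\qquad M_4(\varepsilon)>\frac1{256\varepsilon}.$$

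For $d=2$ we also have $J\le\log_4(1/\varepsilon)$, which gives the stated order for $M_3$.

Finally, the concatenation of $\varepsilon$-codes lying in mutually orthogonal subspaces is an $\varepsilon$-code. Therefore $M_n(\varepsilon)\ge\lfloor n/4\rfloor M_4(\varepsilon)$ for $n\ge4$. □

**Corollary 4.1** *For every $n\ge2$, there is a smooth, coercive, unconstrained convex problem in $\mathbb R^n$ with $\operatorname{br}_0(P)=\infty$.*

*Proof* Every $0$-branch is an $\varepsilon$-branch. For the problem of Theorem 4.1, we thus have $\operatorname{br}_0(P)\ge M_n(\varepsilon)$ for all $\varepsilon>0$. By Theorem 4.2, the right-hand side tends to infinity as $\varepsilon\downarrow0$. □

## 5 Conclusions

For pseudoconvex problems with a Slater point, the tangency criteria of [9] reduce to finitely many almost monotone branches. The worst-case number of branches is exactly the packing number $M_n(\varepsilon)$, whose order we have determined in every dimension. For $n\ge2$, the tolerance $\varepsilon$ cannot be removed, even for smooth convex objectives. The largest number of tangency values at infinity is $2n$ under (A$_1$), and it has order $k^n$ under (A$_k$) for fixed $n\ge2$.

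We have not determined the joint dependence of the number of branches on $k$ and $\varepsilon$, and the product bound in Theorem 3.1 may be too large when both vary. The decomposition also comes without an algorithm. Computing it for structured classes, such as piecewise convex or fractional programs, would be a step toward the numerical schemes asked for in [9].
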